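# How Much Noise Does Semantic Consistency Require? Limits of Discrimination Games with Gaussian Views

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben Zion et al. (2024) showed that an optimal protocol of the discrimination game can be semantically inconsistent, meaning that its messages explain none of the input variance. Their example is a tie between consistent and inconsistent protocols, so one might expect it to disappear once the receiver sees perturbed candidates. We determine how far it extends. We consider unrestricted agents, inputs in a ball of radius $R$, and candidates observed with Gaussian noise of variance $\sigma^2$ per coordinate. Whenever $\sigma^2<\pi R^2/4$, we construct a high-dimensional input distribution whose *only* optimal protocol is inconsistent. The constant is sharp for *diffuse* inputs, whose projections have small third moments. For any fixed numbers $K\ge2$ of messages and $d\ge2$ of candidates, the worst-case ratio between the variance explained by optimal discrimination and by optimal reconstruction tends to $\max\{0,\,1-\pi R^2/(4\sigma^2)\}$ in the diffuse limit. For arbitrary inputs in the ball, the ratio is at least $1-8R^2/\sigma^2$. It follows that any noise level which guarantees consistency for all such inputs leaves a message worth less than one bit to the receiver.

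## 1 Introduction

In emergent communication (EC), agents invent a protocol in order to solve a shared task [2]. Solving the task need not give their messages any recognizable meaning [3]. Ben Zion, Carmeli, Paradise and Belinkov [1] made this precise by calling a protocol *semantically consistent* if its messages explain a positive amount of input variance. They compared two objectives:

- **Reconstruction.** The receiver estimates the input under squared error. Optimal protocols maximize explained variance, so they are consistent whenever some available protocol is.
- **Discrimination.** The receiver picks the input out of $d$ candidates. Any protocol with uniformly distributed messages is optimal, so an optimal protocol can be inconsistent.

The second result looks fragile. Its receiver distinguishes arbitrarily close inputs, which makes all balanced protocols equally good. If the candidates are perturbed, nearby inputs become confusable, and the sender gains a reason to name them alike. Games with differing views are used in practice [4, 5], and [1] lists them among the variants outside its analysis.

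In this paper, we add Gaussian noise to the receiver's views and ask how much is needed to rule out inconsistency. We show that **the negative result of [1] holds up to $\sigma^2=\pi R^2/4$, and holds without ties**. At this level, the noise in a single coordinate is comparable to the radius of the whole data set.

We then show that it extends little further. With unrestricted agents, **every optimal protocol is consistent once $\sigma^2>8R^2$**, whatever the dimension and the numbers of messages and candidates. For diffuse inputs and a fixed number of messages, we find the entire trade-off: **in the worst case, discrimination retains a fraction $1-\pi R^2/(4\sigma^2)$ of the variance explained by reconstruction**, or none if this number is negative.

Finally, we show that a guarantee of consistency for all inputs limits the value of a message to less than one bit. A one-bit limit also holds for arbitrary view mechanisms, if the guarantee must cover restricted sender classes.

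## 2 Background and related work

### 2.1 Discrimination with different views

Choi et al. [4] train agents on different images of the same object. Dessì et al. [5] obtain more interpretable protocols through data augmentation. Mihai and Hare [6] report, in a setup different from ours, that noise alone makes the game harder without encouraging semantics. These studies are empirical. The closest theoretical result is [1, Theorem 5.5], which gives a noiseless game in which some optimal protocol is inconsistent.

### 2.2 Information and clustering

As $d\to\infty$, our objective becomes the mutual information between the message and a noisy copy of the input. Strouse and Schwab [7] use this quantity for clustering. They recover $k$-means for *small* noise, after replacing each class by an isotropic Gaussian. Appert and Catoni [8] also express $k$-means through Gaussian conditional laws. For a standard Gaussian input and two messages of fixed probabilities, half-spaces maximize the mutual information [9].

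Low-signal expansions of mutual information [10] suggest that explained variance takes over as $\sigma\to\infty$. They do not directly give a noise level that works for all distributions. In dimension $n$, the best explained variance can be of order $R^2/n$, and errors must be controlled relative to this small quantity.

Our main tool for doing so is the Gaussian rounding behind the little Grothendieck inequality [11, 12], which is the source of the constant $\pi$. The uniform distribution on a sphere is the classical extremal example for that inequality, and our construction is built from it. We also use hypercontractivity [13] and Ward's formula for the cost of merging clusters [14].

## 3 Notation and task definitions

### 3.1 General notation

The input $X$ is a nonconstant random vector in $\mathbb R^n$, supported in a ball of radius $R$. A *sender*, or protocol, is a measurable map $S:\mathbb R^n\to\{1,\dots,K\}$, where $K\ge2$. The class $A_m=\{S(X)=m\}$ has probability $p_m$, conditional mean $\mu_m$ and conditional covariance $\Sigma_m$. Matrices carry the Frobenius norm unless stated otherwise, and logarithms are natural. Write

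$$
\mathrm{EV}(S)=\sum_m p_m\|\mu_m-\mathbb EX\|^2,\qquad \mathrm{EV}_K=\sup_S\mathrm{EV}(S).
$$

By [1, Lemma 5.1], optimal reconstruction with unrestricted agents explains variance $\mathrm{EV}_K$. This value is positive (Lemma A.2).

**Definition 1** ([1, Definition 3]). A protocol $S$ is *semantically consistent* if $\mathrm{EV}(S)>0$.

**Definition 2.** Let $\tau=\sup_{\|u\|=1}\mathbb E|\langle u,X-\mathbb EX\rangle|^3$. The input is *$\delta$-diffuse* if $R\tau\le\delta\,\|\mathrm{Cov}\,X\|^2$.

For example, the uniform distributions on the sphere and on the cube in $\mathbb R^n$ are $O(n^{-1/2})$-diffuse.

### 3.2 Task definition

**Definition 3.** In the *$\sigma$-noisy discrimination game* with $d\ge2$ candidates, $X_1,\dots,X_d$ are independent copies of $X$, and the target position $t$ is uniform. The receiver sees the message $m=S(X_t)$ and the views $Y_j=X_j+\sigma Z_j$, where the $Z_j$ are independent standard Gaussian vectors. It outputs a distribution over positions and pays the negative log-probability of $t$.

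The *gain* of a pair of agents is $\log d$ minus their expected loss. We write $G(S)$ for the gain of $S$ with its best receiver, which [1] calls *synchronized*. A protocol is *optimal* if it maximizes $G$ over all senders, and such protocols exist (Appendix A.2). Throughout,

$$
\beta=R^2/\sigma^2,\qquad \kappa=1-1/d\in[1/2,1).
$$

## 4 Does noise make discrimination semantically consistent?

We address the following question:

> *At which noise levels must an optimal protocol explain a positive share of $\mathrm{EV}_K$?*

- For $\beta>4/\pi$, it **need not**, even if the input is diffuse.
- For $\beta<4/\pi$, it **must** if the input is sufficiently diffuse.
- For $\beta<1/8$, it **must** for every input.

All proofs are in Appendix A.

### 4.1 An equivalent objective

Let $P$ be the law of a view. For an event $A$ determined by $X$, let $P_A$ be the law of the view given $A$, and let $L_A=dP_A/dP$. Put $\eta(u)=u\log u-u+1$.

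**Lemma 4.1** [proof in A.2]. *The synchronized receiver gives position $j$ a probability proportional to $L_{A_m}(Y_j)$. Moreover, $G(S)=\sum_m g(A_m)$, where*

$$
g(A)=\Pr(A)\Big[\mathbb E\,\eta\big(L_A(Y_1)\big)-\mathbb E\,\eta\Big(\frac1d\sum_{j=1}^dL_A(Y_j)\Big)\Big].
$$

*Here the $Y_j$ are independent with law $P$, and $g(A)=0$ if $A$ is null.*

For diffuse inputs, only the first two moments of a class matter.

**Lemma 4.2** [proof in A.2]. *Normalize $\sigma=1$ and $\mathbb EX=0$, and suppose $\beta\le b$. Let $\Phi(x)=(x,\;xx^\top/\sqrt2)$. There is a constant $C$, depending only on $b$, such that for every event $A$,*

$$
\Big|\,g(A)-\frac\kappa2\Pr(A)\,\big\|\mathbb E[\Phi(X)\mid A]-\mathbb E\Phi(X)\big\|^2\Big|\le C\tau .
$$

Thus noisy discrimination is approximately $k$-means on the lifted input $\Phi(X)$, whereas reconstruction is $k$-means on $X$. A protocol can earn its gain through second moments while all its class means coincide.

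### 4.2 The lower bound

**Theorem 4.3** [proof in A.3]. *Let $K\ge2$ and $R,\sigma,\varepsilon>0$. There are an $\varepsilon$-diffuse input on a sphere of radius $R$, in some dimension, and a protocol $S^\circ$ with the following properties. For every $d\ge2$, $S^\circ$ is the only optimal protocol, up to null sets and renaming of messages. Furthermore:*

1. *if $\beta>4/\pi$, then $\mathrm{EV}(S^\circ)=0$;*
2. *if $\beta\le4/\pi$, then $\mathrm{EV}(S^\circ)\le(1-\pi\beta/4+\varepsilon)\,\mathrm{EV}_K$.*

To see where the constant comes from, let $\sigma=1$ and take an equal mixture of two spheres of radius $\sqrt\beta$ in orthogonal $N$-dimensional subspaces. Naming the sphere is inconsistent, and it explains variance $\beta^2/(4N)$ of $\Phi(X)$. Naming a hemisphere within each sphere is consistent, and it explains about $\beta/(\pi N)$. The first is larger when $\beta>4/\pi$. The proof must also rule out every other sender, including arbitrarily small modifications of the first.

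### 4.3 Matching guarantees

**Theorem 4.4** [proof in A.4]. *There is an absolute constant $C$ such that, for all $K,d\ge2$ and every $\delta$-diffuse input, each optimal protocol $S$ satisfies*

$$
\mathrm{EV}(S)\ge\Big(1-\frac{\pi\beta}4-CK\delta\Big)\mathrm{EV}_K .
$$

The proof moves a random half of one class into another. This creates a difference of means at the price of some difference of second moments. At an optimum, no such move can help. Theorems 4.3 and 4.4 together give the exact trade-off.

**Corollary 4.5.** *Fix $K,d\ge2$ and $\beta>0$. Take the infimum of $\mathrm{EV}(S)/\mathrm{EV}_K$ over $\delta$-diffuse inputs in all dimensions and their optimal protocols. As $\delta\to0$, it converges to $\max\{0,\,1-\pi\beta/4\}$.*

With a larger constant, we can remove both the diffuseness assumption and the dependence on $K$.

**Theorem 4.6** [proof in A.5]. *For all $K,d\ge2$ and every input in a ball of radius $R$, each optimal protocol satisfies $\mathrm{EV}(S)\ge(1-8\beta)\,\mathrm{EV}_K$.*

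The critical noise level for arbitrary inputs therefore lies between $\frac{\sqrt\pi}2R\approx0.89R$ and $\sqrt8R\approx2.83R$.

## 5 The price of a guarantee: at most one bit

Noise also makes the target harder to find, so Theorem 4.3 limits what a safe game can achieve.

**Corollary 5.1** [proof in A.6]. *Fix $K,d,R$ and $\sigma$. Suppose that all optimal protocols are consistent for every input in a ball of radius $R$, in every dimension. Then every protocol on every such input has gain at most $2/\pi<\log2$.*

The reconstruction guarantee [1, Theorem 5.2] is stronger than ours in one respect: it holds for every sender class that contains a consistent protocol. Demanding this of discrimination imposes a one-bit limit however the views are generated.

**Proposition 5.2** [proof in A.6]. *Fix $K,d\ge2$ and a ball $B$ centered at $0$. Generate the views independently from any Markov kernel $\mathcal W$ on $B$. Suppose that, for every input on $B$ and every sender class containing a consistent protocol, all protocols that are optimal within the class are consistent. Then $\mathcal W(x)+\mathcal W(-x)=2\mathcal W(0)$ for all $x\in B$, and every protocol has gain at most $\log2$.*

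Gaussian noise violates this identity at every $\sigma$. Hence Theorem 4.6 cannot be extended to arbitrary sender classes.

## 6 Limitations

We prove that $4/\pi$ is the exact threshold only for diffuse inputs with $K$ fixed. For arbitrary inputs, the range $1/8\le\beta\le4/\pi$ remains open. Our results concern global optima of the population loss, and we make no claims about training. The sender always sees a clean input, so noise on both sides would need a separate analysis. Finally, we adopt the Euclidean notion of meaning from [1]. The protocol in Theorem 4.3 names a subspace, which another notion might regard as meaningful.

## 7 Conclusion

Inconsistent optima of the discrimination game do not depend on ties or on perfect perception. They persist under Gaussian view noise for all $\sigma^2<\pi R^2/4$. Beyond a constant multiple of this level, optimal discrimination with unrestricted agents explains a constant share of what reconstruction explains, but a message is then worth less than one bit.

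## References

[1] R. Ben Zion, B. Carmeli, O. Paradise, Y. Belinkov. Semantics and spatiality of emergent communication. NeurIPS, 2024. arXiv:2411.10173.

[2] A. Lazaridou, A. Peysakhovich, M. Baroni. Multi-agent cooperation and the emergence of (natural) language. ICLR, 2017.

[3] D. Bouchacourt, M. Baroni. How agents see things: On visual representations in an emergent language game. EMNLP, 2018.

[4] E. Choi, A. Lazaridou, N. de Freitas. Compositional obverter communication learning from raw visual input. ICLR, 2018.

[5] R. Dessì, E. Kharitonov, M. Baroni. Interpretable agent communication from scratch (with a generic visual processor emerging on the side). NeurIPS, 2021.

[6] D. Mihai, J. Hare. The emergence of visual semantics through communication games. arXiv:2101.10253, 2021.

[7] D. J. Strouse, D. J. Schwab. The information bottleneck and geometric clustering. *Neural Computation*, 2019.

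[8] G. Appert, O. Catoni. New bounds for $k$-means and information $k$-means. arXiv:2101.05728, 2021.

[9] G. Kindler, R. O'Donnell, D. Witmer. Remarks on the most informative function conjecture at fixed mean. arXiv:1506.03167, 2015.

[10] V. Prelov, S. Verdú. Second-order asymptotics of mutual information. *IEEE Trans. Inf. Theory*, 2004.

[11] R. E. Rietz. A proof of the Grothendieck inequality. *Israel J. Math.*, 1974.

[12] N. Alon, A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.

[13] E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.

[14] J. H. Ward. Hierarchical grouping to optimize an objective function. *J. Amer. Statist. Assoc.*, 1963.

## A Proofs

For Gaussian views, we translate and rescale so that $\mathbb EX=0$ and $\sigma=1$. The input then lies in a ball of radius $\sqrt\beta$ with some center $c_0$. In particular, $\|X\|\le2\sqrt\beta$, and every conditional law of $X$ has total variance at most $\beta$. Put $\lambda=2/(\pi\beta)$ and $P_m=P_{A_m}$. The constant $C$ may change from line to line.

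### A.1 Tools

**Gaussian densities.** Let $\gamma$ be the standard Gaussian measure, and let $e_x(y)=\exp(\langle x,y\rangle-\|x\|^2/2)$. For a compactly supported signed measure $\nu$, the density of $\nu*\gamma$ with respect to $\gamma$ is $r_\nu=\int e_x\,d\nu(x)$. It satisfies

$$
\int r_\nu^2\,d\gamma=\iint e^{\langle x,x'\rangle}d\nu\,d\nu=\sum_{k\ge0}\frac1{k!}\Big\|\int x^{\otimes k}d\nu\Big\|^2. \tag{1}
$$

If $\nu$ is a centered probability measure of total variance at most $\beta$, Jensen's inequality gives

$$
r_\nu\ge e^{-\beta/2}. \tag{2}
$$

Nelson's theorem [13] states that the Ornstein–Uhlenbeck operator taking $e_x$ to $e_{x/\sqrt2}$ is a contraction from $L^2(\gamma)$ to $L^3(\gamma)$. Hoeffding's lemma states that a random vector $V$ in a ball of radius $\sqrt\beta$ satisfies $\log\mathbb Ee^{\langle\theta,V-\mathbb EV\rangle}\le\beta\|\theta\|^2/2$.

**Explained variance.** The explained variance of a feature is its total variance minus the *cost*, which is the mean squared distance to the class means. Replacing the class means by other centers can only raise the cost. If the class means are $c_m$, the explained variance also equals

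$$
\sum_{i<j}p_ip_j\|c_i-c_j\|^2. \tag{3}
$$

**Lemma A.1.** *Let $A$ be an event with conditional mean $\mu$ and covariance $\Sigma$. There are a random sign function $f$ on the ball and a random vector $v$, jointly independent of $X$, such that for every $x$ in the ball,*

$$
\mathbb Ev=0,\qquad\mathbb E\|v\|^2=\lambda\|\Sigma\|^2,\qquad\mathbb Ef(x)=\mathbb E\big[f(x)\|v\|^2\big]=0,
$$

*and for every $z\in\mathbb R^n$,*

$$
\mathbb E\big[f(X)\langle v,X-z\rangle\mid A\big]=\lambda\|\Sigma\|^2+\lambda\langle\Sigma(\mu-c_0),\mu-z\rangle. \tag{4}
$$

*Proof.* Define the unit vector $u(x)=\beta^{-1/2}\big(x-c_0,\sqrt{\beta-\|x-c_0\|^2}\big)$. Let $(\xi,\xi_0)$ be standard Gaussian in $\mathbb R^n\times\mathbb R$, and set

$$
f(x)=\operatorname{sign}\langle(\xi,\xi_0),u(x)\rangle,\qquad v=\sqrt\lambda\,\Sigma\xi .
$$

The first identities follow from symmetry and $\mathbb E\xi\xi^\top=\mathrm{Id}$. Also $\mathbb E[f(x)(\xi,\xi_0)]=\sqrt{2/\pi}\,u(x)$, so $\mathbb E[f(x)v]=\lambda\Sigma(x-c_0)$. Taking the inner product with $x-z$ and averaging over $A$ gives (4). ∎

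**Lemma A.2.** *We have $\mathrm{EV}_K\ge\lambda\|\mathrm{Cov}\,X\|^2$. Moreover, every sender satisfies*

$$
\lambda\sum_mp_m\|\Sigma_m\|^2\le3\,\mathrm{EV}_K-\mathrm{EV}(S).
$$

*Proof.* Split a class according to $f$, and use the centers $\mu\pm v$. By (4) with $z=\mu$, its expected conditional cost falls by $\lambda\|\Sigma\|^2$. Splitting the whole space gives the first claim. Splitting every class gives

$$
\mathrm{EV}_{2K}\ge\mathrm{EV}(S)+\lambda\sum_mp_m\|\Sigma_m\|^2 .
$$

It remains to show that $\mathrm{EV}_{2K}\le3\,\mathrm{EV}_K$. In a partition with $k\ge3$ classes, merging classes $i$ and $j$ loses explained variance $\ell_{ij}=p_ip_j\|\mu_i-\mu_j\|^2/(p_i+p_j)$. By (3), the explained variance is $\sum_{i<j}(p_i+p_j)\ell_{ij}$, and the weights $p_i+p_j$ sum to $k-1$. Some merge therefore loses at most a fraction $1/(k-1)$, so $\mathrm{EV}_{k-1}\ge\frac{k-2}{k-1}\mathrm{EV}_k$. Iterating gives $\mathrm{EV}_K\ge\frac{K-1}{2K-1}\mathrm{EV}_{2K}\ge\frac13\mathrm{EV}_{2K}$. ∎

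### A.2 The equivalent objective

**Proof of Lemma 4.1.** The position $t$ is independent of the message. Given the message $m$ and $t=j$, the views have density $L_j=L_{A_m}(Y_j)$ with respect to $P^{\otimes d}$. The posterior of $t$ is thus proportional to $L_j$, and reporting it minimizes the log loss. Writing $\bar L=\frac1d\sum_jL_j$, the gain given $m$ is

$$
\mathbb E_{P^{\otimes d}}\Big[\frac1d\sum_jL_j\log\frac{L_j}{\bar L}\Big]=\mathbb E\eta(L_1)-\mathbb E\eta(\bar L),
$$

since $\mathbb EL_1=\mathbb E\bar L=1$. ∎

This proof applies to any view mechanism. Since $\eta\ge0$, it also shows that, for a view $Y$ of $X$,

$$
G(S)\le I(S(X);Y)\le I(X;Y). \tag{5}
$$

*Existence of optimal protocols.* Randomized senders form a convex, weak-\* compact, metrizable subset of $(L^\infty)^K$. On this set, $G$ is convex, being a supremum of affine functions. In terms of $\varphi_m(y)=\Pr(m\mid Y=y)\in[0,1]$, it equals $\sum_m\mathbb E[\eta(\varphi_m(Y_1))-\eta(\frac1d\sum_j\varphi_m(Y_j))]$, which is continuous by dominated convergence. By Bauer's maximum principle, the maximum is attained at an extreme point, that is, at a deterministic sender.

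**Proof of Lemma 4.2.** Let $p=\Pr(A)>0$ and $a=(\tau/p)^{1/3}$. Given $A$, every unit projection of $X$ has $L^3$ norm at most $a$. Let $w$ be the inner product of two independent samples conditioned on $A$. Then

$$
|w|\le4b,\qquad \mathbb Ew=\|\mathbb E[X\mid A]\|^2\le a^2,\qquad\mathbb E|w|^3\le Ca^3,\qquad \mathbb Ew^2\le Ca^2 .
$$

Let $r_A$ and $r$ be the densities of $P_A$ and $P$ with respect to $\gamma$. Nelson's theorem and (1), applied to $\sqrt2X$, give

$$
\|r_A-1\|_{L^3(\gamma)}^2\le\mathbb Ee^{2w}-1\le2\,\mathbb Ew+C\,\mathbb Ew^2\le Ca^2 .
$$

The same bound holds for $r$, since $\tau\le a^3$. Now $L_A-1=(r_A-r)/r$. By (2) and Hölder's inequality,

$$
\mathbb E_P|L_A-1|^3=\int\frac{|r_A-r|^3}{r^2}d\gamma\le Ca^3,
$$

$$
\Big|\mathbb E_P(L_A-1)^2-\int(r_A-r)^2d\gamma\Big|\le\int\frac{(r_A-r)^2|r-1|}{r}d\gamma\le Ca^3 .
$$

Expand $\int(r_A-r)^2d\gamma$ by (1). The terms with $k\le2$ sum to $\|\mathbb E[\Phi\mid A]-\mathbb E\Phi\|^2$. For $k\ge3$, we have $\|\mathbb E[X^{\otimes k}\mid A]\|^2=\mathbb Ew^k\le(4b)^{k-3}Ca^3$, and likewise without conditioning. These terms therefore contribute at most $Ca^3$.

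Finally, $|\eta(u)-(u-1)^2/2|\le|u-1|^3/2$ for all $u\ge0$. For $u\ge1$ this is Taylor's theorem, and for $u<1$ it follows from $\eta(1-x)=\sum_{k\ge2}x^k/(k(k-1))$. The average $\bar L$ satisfies $\mathbb E(\bar L-1)^2=\mathbb E(L_A-1)^2/d$ and $\mathbb E|\bar L-1|^3\le\mathbb E|L_A-1|^3$. Substituting into Lemma 4.1 gives the claim, with error $Cpa^3=C\tau$. ∎

From now on, $F(S)$ denotes the variance of $\Phi(X)$ explained by $S$. Summing Lemma 4.2 over the classes gives

$$
\big|G(S)-\tfrac\kappa2F(S)\big|\le CK\tau. \tag{6}
$$

### A.3 The lower bound

**Proof of Theorem 4.3.** If $\beta>4/\pi$, let $s=0$. Otherwise let $s=2/\pi-\beta/2+2\varepsilon/\pi$. In both cases $s\ge0$, and

$$
\omega:=s+\beta/2\quad\text{satisfies}\quad\zeta:=\omega-2/\pi>0 .
$$

Constants in this proof depend on $K,\beta,s$, but not on $d$ or on the large integer $N$.

*Step 1: the construction.* Let $H$ and $J$ be uniform on $\{1,\dots,K\}$, and let $U$ be uniform on the unit sphere of $\mathbb R^N$, all independent. Let $\mathbf e_1,\dots,\mathbf e_K$ be the standard basis of $\mathbb R^K$, and put $w_k=\mathbf e_k-\frac1K\mathbf 1$. Define

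$$
X=\sqrt\beta\left(\sqrt{\tfrac sN}\,w_H,\ \ \sqrt{\tfrac2{\pi N}}\,w_J,\ \ \rho\,\mathbf e_H\otimes U\right)\in\mathbb R^K\times\mathbb R^K\times\mathbb R^{KN},
$$

where $\rho^2=1-(s+2/\pi)(1-1/K)/N$. Then $\|X\|=\sqrt\beta$ and $\mathbb EX=0$. Also $\tau=O(N^{-3/2})$ and $\|\mathrm{Cov}\,X\|^2\ge\beta^2\rho^4/(KN)$, so $X$ is $\varepsilon$-diffuse for large $N$.

Both $H$ and $J$ are functions of $X$. Let $S^\circ$ send $H$. It explains variance $\beta s(1-1/K)/N$, while sending $J$ explains $(2\beta/\pi)(1-1/K)/N$. Hence $\mathrm{EV}(S^\circ)\le(\pi s/2)\,\mathrm{EV}_K$, which gives both numbered claims.

The second moments of the last block show that $F(S^\circ)\ge\beta^2\rho^4(1-1/K)/(2N)$. By (6), there is $c>0$ such that for large $N$,

$$
G(S^\circ)\ge c/N. \tag{7}
$$

Let $S$ be any sender with $G(S)\ge G(S^\circ)$. We show that it equals $S^\circ$ up to renaming and null sets.

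*Step 2: the value of one class.* We first show that an event $E$ of probability $a$, determined by $U$, satisfies

$$
\|\mathbb E[U1_E]\|^2\le\frac2\pi\cdot\frac{a(1-a)}{N-1}. \tag{8}
$$

Write $U=\Gamma/\|\Gamma\|$ with $\Gamma$ standard Gaussian. Among events of probability $a$, the quantity $\|\mathbb E[\Gamma1_E]\|^2$ is largest for a half-space $\{\Gamma_1>z\}$, where it equals $e^{-z^2}/(2\pi)$. The square $[-|z|,|z|]^2$ lies in the disc of radius $\sqrt2|z|$. Comparing their Gaussian measures gives $(1-2a)^2\le1-e^{-z^2}$, that is, $e^{-z^2}\le4a(1-a)$. Now (8) follows from $\mathbb E[\Gamma1_E]=\mathbb E\|\Gamma\|\cdot\mathbb E[U1_E]$ and $(\mathbb E\|\Gamma\|)^2\ge N-1$.

For a class $A$ of probability $p$, let $a_i=\Pr(A\mid H=i)$ and $a_{il}=\Pr(A\mid H=i,J=l)$. Thus $\sum_ia_i=Kp$. The first block of $\mathbb E[X1_A]$ has squared norm

$$
\frac{\beta s}{NK^2}\Big(\sum_ia_i^2-Kp^2\Big).
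$$

By convexity and (8), the squared norms of the other two blocks are at most

$$
\frac{2\beta}{\pi NK^2}\sum_i\mathrm{Var}_l(a_{il})\qquad\text{and}\qquad\frac{2\beta}{\pi(N-1)K^2}\sum_i\mathbb E_l\big[a_{il}(1-a_{il})\big],
$$

where $l$ is uniform. Their sum is at most $\frac{2\beta}{\pi NK^2}\sum_ia_i(1-a_i)+O(pN^{-2})$.

For the second moment, let primes denote an independent copy. We have $\langle X,X'\rangle=\beta1_{H=H'}\langle U,U'\rangle+O(1/N)$ and $\mathbb E\big[|\langle U,U'\rangle|\;\big|\;U\big]\le N^{-1/2}$. Therefore

$$
\|\mathbb E[XX^\top1_A]\|^2=\mathbb E\big[\langle X,X'\rangle^21_A1_{A'}\big]=\frac{\beta^2}{K^2}\sum_i\big\|\mathbb E[UU^\top1_A\mid H=i]\big\|^2+O(pN^{-3/2}).
$$

Write the $i$-th matrix as $(a_i/N)\mathrm{Id}+D$, with $D$ symmetric and traceless. Then $\|D\|^2=\mathbb E[U^\top DU\,1_A\mid H=i]$ and $\mathbb E(U^\top DU)^2=2\|D\|^2/(N(N+2))$. Cauchy–Schwarz gives $\|D\|^2\le2a_i/N^2$, so

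$$
\|\mathbb E[XX^\top1_A]\|^2=\frac{\beta^2}{NK^2}\sum_ia_i^2+O(pN^{-3/2}).
$$

We add these estimates, using $\omega a^2+\frac2\pi a(1-a)=\omega a-\zeta a(1-a)$ and $\sum_ia_i(1-a_i)\ge Kp\,(1-\max_ia_i)$. The result is

$$
\frac{\|\mathbb E[\Phi1_A]\|^2}{p}\le\frac\beta{NK}\Big[\omega-sp-\zeta\big(1-\max_ia_i\big)\Big]+O(N^{-3/2}). \tag{9}
$$

This also holds for a null class, with the left side read as $0$. For $A=\{H=i\}$, it is an equality up to the error term.

*Step 3: $S$ is close to $S^\circ$.* The left sides of (9), summed over the classes of $S$, equal $F(S)+\|\mathbb E\Phi\|^2$. By (6), $F(S)\ge F(S^\circ)-O(N^{-3/2})$. Hence

$$
\sum_{m=1}^K\Big(1-\max_i\Pr(A_m\mid H=i)\Big)=O(N^{-1/2}).
$$

For large $N$, each message thus occupies more than half of some event $\{H=i\}$, and distinct messages must occupy distinct ones. After renaming messages,

$$
\alpha:=\Pr(S(X)\ne H)=O(N^{-1/2}).
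$$

*Step 4: deviating has a linear cost.* Let $\mathcal R^\circ$ be the receiver synchronized with $S^\circ$. Let $V(x,m)$ be its expected gain when the target is $x$ and the message is $m$.

Rotating the $K$ spheres and permuting the coordinates of the second block are orthogonal maps that preserve the game and $S^\circ$. They act transitively on each class of $S^\circ$, so $V(x,m)$ depends only on $H(x)$ and $m$. The game is also invariant under permuting the spheres together with the first block and the messages. Hence $V$ takes one value $V_+=G(S^\circ)$ when $m=H(x)$, and one value $V_-$ otherwise.

A uniform message that is independent of everything else has gain at most $0$, by Jensen's inequality. So $V_++(K-1)V_-\le0$, and $V_-\le0$. The pair $(S,\mathcal R^\circ)$ therefore has gain at most $(1-\alpha)G(S^\circ)$.

*Step 5: resynchronizing recovers less.* Let $P_m^\circ$ be the law of the view given $H=m$. Replacing $\mathcal R^\circ$ by the receiver synchronized with $S$ raises the gain by the expected KL divergence between their outputs. Given $m$, these outputs are the posteriors of $t$ under two laws of $(t,Y_1,\dots,Y_d)$. The laws differ only in whether the target's view follows $P_m$ or $P_m^\circ$. The chain rule for KL divergence gives

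$$
G(S)\le(1-\alpha)G(S^\circ)+\sum_mp_m\,\mathrm{KL}(P_m\|P_m^\circ). \tag{10}
$$

Fix $m$. Put $\tilde X=X-\mathbb E[X\mid H=m]$ and $h=1_{A_m}/p_m-K1_{H=m}$. For large $N$, we have $\mathbb Eh=0$, $|h|\le2K$ and $\mathbb E|h|\le2K\alpha$. Unit projections of $\tilde X$ have $L^3$ norm $O(N^{-1/2})$. Bounding KL divergence by $\chi^2$ divergence, and applying (1) and (2) to $\tilde X$,

$$
\mathrm{KL}(P_m\|P_m^\circ)\le e^{\beta/2}\,\mathbb E\big[hh'e^{\langle\tilde X,\tilde X'\rangle}\big]\le C\|\mathbb E[h\tilde X]\|^2+C\,\mathbb E\big[|hh'|\langle\tilde X,\tilde X'\rangle^2\big].
$$

By Hölder's inequality, the right side is at most

$$
\frac CN\big(\|h\|_{3/2}^2+\|h\|_1\|h\|_3\big)\le\frac{C\alpha^{4/3}}N .
$$

Together with (7) and (10), this yields $0\le G(S)-G(S^\circ)\le(C\alpha^{4/3}-c\alpha)/N$. Since $\alpha=O(N^{-1/2})$, we must have $\alpha=0$ for large $N$. ∎

### A.4 The guarantee for diffuse inputs

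**Proof of Theorem 4.4.** We may assume $\beta\le4/\pi$, since otherwise the bound is trivial. Then $\lambda\ge1/2$, and all constants below are absolute. Write $\Phi_m=\mathbb E[\Phi\mid A_m]$ and $T_m=\mathbb E[XX^\top\mid A_m]$. By (3),

$$
F(S)=\mathrm{EV}(S)+\tfrac12W,\qquad W=\sum_{i<j}p_ip_j\|T_i-T_j\|^2,
$$

where the sum is over classes of positive probability. Our goal is to bound $W$.

*Moving half a class.* Fix two such classes $i\ne j$, and take $(f,v)$ from Lemma A.1 for $A_i$. Move $A_i\cap\{f=-1\}$ into class $j$. Only two classes change and $S$ is optimal, so by Lemma 4.2 each outcome raises $F$ by at most $C\tau$.

To bound the expected increase from below, put

$$
q=p_j+p_i/2,\qquad\alpha=p_i/(2q),\qquad c=\alpha\Phi_i+(1-\alpha)\Phi_j .
$$

Give the new classes $i$ and $j$ the centers $\Phi_i+(v,0)$ and $c-\alpha(v,0)$. By Lemma A.1, the expected change in cost has three parts.

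- The terms without $v$ contribute $\frac{p_i}2\|\Phi_i-c\|^2+p_j\|\Phi_j-c\|^2=\frac{p_ip_j}{2q}\|\Phi_i-\Phi_j\|^2$.
- The terms quadratic in $v$ contribute $(p_i/2+\alpha^2q)\lambda\|\Sigma_i\|^2=\frac{1+\alpha}2\lambda p_i\|\Sigma_i\|^2$.
- The terms linear in $v$ contribute $-(1+\alpha)\lambda p_i\|\Sigma_i\|^2-\lambda e$. This uses (4) with $z=\mu_i$ and with $z=\alpha\mu_i+(1-\alpha)\mu_j$, where

$$
e=\alpha(1-\alpha)\,p_i\,\langle\Sigma_i(\mu_i-c_0),\mu_i-\mu_j\rangle .
$$

Let $a^3=\tau/\min(p_i,p_j)$. The operator norm of $\Sigma_i$ is at most $a^2$, and $\|\mu_i-\mu_j\|\le2a$. Also $\|\mu_i-c_0\|\le\sqrt\beta$ and $(1-\alpha)p_i\le2\min(p_i,p_j)$. Hence $|e|\le C\tau$.

Since $1+\alpha=(p_i+p_j)/q$, we conclude that

$$
\frac{\lambda(p_i+p_j)\,p_i\|\Sigma_i\|^2-p_ip_j\|\Phi_i-\Phi_j\|^2}{2q}\le C\lambda\tau .
$$

Let $B_i=p_i\|T_i\|^2$. Since $T_i=\Sigma_i+\mu_i\mu_i^\top$, we have $B_i-p_i\|\Sigma_i\|^2\le2p_i\,\mu_i^\top T_i\mu_i\le C\tau$. The last step uses $\|T_i\|_{\mathrm{op}}\|\mu_i\|\le\tau/p_i$ and $\|\mu_i\|\le2\sqrt\beta$. As $q\le p_i+p_j$, it follows that

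$$
(p_i+p_j)B_i\le\lambda^{-1}p_ip_j\|\Phi_i-\Phi_j\|^2+C\tau(p_i+p_j). \tag{11}
$$

*Summing over pairs.* The right side of (11) is symmetric in $i$ and $j$, so it also bounds $(p_i+p_j)B_j$. The matrices $T_i$ and $T_j$ are positive semidefinite, so $\langle T_i,T_j\rangle\ge0$. Thus

$$
p_ip_j\|T_i-T_j\|^2\le p_jB_i+p_iB_j\le(p_i+p_j)\max(B_i,B_j).
$$

Summing over pairs and using (3) and (11) gives $W\le F(S)/\lambda+CK\tau$. Therefore

$$
\mathrm{EV}(S)=F(S)-\tfrac12W\ge(1-\pi\beta/4)F(S)-CK\tau .
$$

Every sender has $F\ge\mathrm{EV}$, so optimality and (6) give $F(S)\ge\mathrm{EV}_K-CK\tau$. Finally, diffuseness and Lemma A.2 give $\tau\le\delta\,\mathrm{EV}_K/(\lambda\sqrt\beta)\le C\delta\,\mathrm{EV}_K$. ∎

### A.5 The guarantee for arbitrary inputs

**Proof of Theorem 4.6.** We may assume $\beta\le1/8$.

*A lower bound on the optimal gain.* Take any sender. On message $m$, let the receiver apply a softmax to the scores $s_j=\langle\theta,Y_j\rangle$, where $\theta=\kappa\mu_m/(\kappa+\beta)$. Bars denote averages over the $d$ positions. Given $m$, the gain is

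$$
\mathbb E[s_t-\bar s]-\mathbb E\log\frac1d\sum_je^{s_j-\bar s}.
$$

The first expectation is $\kappa\langle\theta,\mu_m\rangle$. In the second, apply Jensen's inequality to the noise, using $\mathbb Ee^{\langle\theta,Z_j-\bar Z\rangle}=e^{\kappa\|\theta\|^2/2}$. Then apply Hoeffding's lemma to the empirical distribution of $X_1,\dots,X_d$. This bounds the second expectation by $(\kappa+\beta)\|\theta\|^2/2$.

The gain given $m$ is thus at least $\kappa^2\|\mu_m\|^2/(2(\kappa+\beta))$. Taking the supremum over senders, an optimal $S$ satisfies

$$
2G(S)\ge\frac{\kappa^2}{\kappa+\beta}\,\mathrm{EV}_K\ge(\kappa-\beta)\,\mathrm{EV}_K. \tag{12}
$$

*An upper bound on the gain.* The gain given $m$ is the mutual information between $t$ and the views. It is at most the average KL divergence from the law of the views given $t$ to any fixed reference law. Choosing $Q^{\otimes d}$ with $Q=\kappa P+P_m/d$ bounds it by

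$$
\mathrm{KL}(P_m\|Q)+(d-1)\,\mathrm{KL}(P\|Q)=\mathrm{KL}(P_m\|P)-d\,\mathrm{KL}(Q\|P).
$$

The law $Q$ has mean $\mu_m/d$, and $\log\mathbb E_Pe^{\langle\theta,Y\rangle}\le(1+\beta)\|\theta\|^2/2$ for all $\theta$. The variational formula for KL divergence gives $\mathrm{KL}(Q\|P)\ge\|\mu_m\|^2/(2d^2(1+\beta))$. Moreover,

$$
\sum_mp_m\mathrm{KL}(P_m\|P)\le\sum_mp_m\mathrm{KL}(P_m\|\gamma)=\tfrac12\mathrm{EV}(S)+\sum_mp_mD_m,
$$

where $D_m=\mathrm{KL}(P_m\|\mathcal N(\mu_m,\mathrm{Id}))$.

Let $\nu$ be the law of $X-\mu_m$ given $A_m$, and let $w$ be the inner product of two independent samples from $\nu$. Then $\mathbb Ew=0$, $\mathbb Ew^2=\|\Sigma_m\|^2$ and $|w|\le4\beta\le1/2$. Using $\eta''(u)=1/u$, (2) and (1),

$$
D_m=\int\eta(r_\nu)\,d\gamma\le\frac{e^{\beta/2}}2\,\mathbb E[e^w-1-w]\le2e^{1/16}\Big(\sqrt e-\frac32\Big)\|\Sigma_m\|^2 .
$$

The coefficient is less than $0.317<1/\pi$. By Lemma A.2, $2\sum_mp_mD_m\le\beta\,(3\,\mathrm{EV}_K-\mathrm{EV}(S))$. Collecting terms,

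$$
2G(S)\le\Big(1-\frac1{d(1+\beta)}-\beta\Big)\mathrm{EV}(S)+3\beta\,\mathrm{EV}_K\le\kappa\,\mathrm{EV}(S)+3\beta\,\mathrm{EV}_K .
$$

Comparing with (12) gives $\mathrm{EV}(S)\ge(1-4\beta/\kappa)\,\mathrm{EV}_K\ge(1-8\beta)\,\mathrm{EV}_K$. ∎

### A.6 The one-bit limits

**Proof of Corollary 5.1.** Theorem 4.3 forces $\beta\le4/\pi$. By (5),

$$
G(S)\le I(X;Y)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(X,\mathrm{Id})\,\|\,\gamma\big)=\tfrac12\mathbb E\|X\|^2\le\beta/2\le2/\pi. \qquad ∎
$$

**Proof of Proposition 5.2.** Suppose that $\mathcal W(x)+\mathcal W(-x)\ne2\mathcal W(0)$ for some $x$. Give mass $(1-\varepsilon)/2$ to $0$, mass $(1-\varepsilon)/4$ to each of $\pm x$, and mass $\varepsilon/2$ to each of $\pm x/2$. Let $S_1$ report whether the input is $0$, and let $S_2$ report whether it is $x/2$. For $0<\varepsilon<1$, $S_1$ is inconsistent and $S_2$ is consistent.

By (5), $G(S_2)$ is at most the entropy of its message, which tends to $0$ with $\varepsilon$. At $\varepsilon=0$, the two classes of $S_1$ have different view laws, so $G(S_1)>0$ by Lemma 4.1 and the strict convexity of $\eta$.

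Average the receiver synchronized with $S_1$ at $\varepsilon=0$ with the uniform guess. By concavity of the logarithm, the resulting receiver still has positive gain. Its loss is bounded, so its gain is continuous in $\varepsilon$. For small $\varepsilon>0$, the inconsistent sender is therefore the unique optimum in $\{S_1,S_2\}$, contradicting the hypothesis.

The identity thus holds for all $x$. It gives $\mathcal W(x)\le2\mathcal W(0)$, and (5) yields $G(S)\le\mathbb E\,\mathrm{KL}(\mathcal W(X)\|\mathcal W(0))\le\log2$. ∎
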